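\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{\bf Renewal Limit Theorems for Mixture Transition Distribution Point Processes with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study point processes whose durations follow a mixture transition distribution model with a common marginal of mean $\mu$. Zheng, Kottas and Sans\'o proved that $N(t)/t\to1/\mu$ almost surely when the order and $\mu$ are finite and all lags share one positive, continuous transition density with a geometric drift. We prove a strong law with none of these assumptions, for arbitrary mixture weights of finite or infinite order. For a shared positive transition density, we then find the conditions under which the finer theorems of renewal theory hold for every choice of weights. The elementary renewal theorem does so if and only if the reciprocal of a resolvent is integrable. For durations of finite variance, the central limit theorem does so if and only if the Poisson equation of the first-order chain has a square-integrable solution. We also obtain the exact almost sure rate in the strong law. The centering involves the first duration, whose effect is negligible on the $\sqrt t$ scale exactly when the total weight beyond lag $n$ is $o(n^{-1/2})$, apart from one degenerate case.
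\end{abstract}

\section{Introduction}

Three results describe the long-run behavior of a renewal counting process $N(t)$ with mean duration $\mu$. The strong law gives $N(t)/t\to1/\mu$. The elementary renewal theorem gives the same limit for $m(t)/t$, where $m(t)=E[N(t)]$. The central limit theorem describes the fluctuations. When durations are identically distributed but dependent, each of the three can fail, and one would like to know how much memory they tolerate.

Mixture transition distribution (MTD) models (Raftery, 1985; Le et al., 1996) generate each observation from one earlier observation, chosen at a random lag. Zheng et al.\ (2022) showed how to give such models a prescribed marginal. Zheng et al.\ (2024), hereafter ZKS, used them for durations, obtaining the MTD point process (MTDPP). Theorem 1 in the revised version of ZKS is the strong law. It assumes a finite order $L$, a finite mean, and a single strictly positive and continuous transition density that satisfies a geometric drift inequality. Its proof shows that the vector of the last $L$ durations is a geometrically ergodic Markov chain. ZKS also raise the question of the limit of $m(t)/t$, for which they give an upper bound when the component hazards are bounded.

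For finite $L$, further results follow from the theory of Harris chains (Meyn and Tweedie, 2009; Alsmeyer, 1994), once its hypotheses have been checked for the $L$-dimensional chain. For strictly stationary durations, Daley (1971) studies the growth of $m(t)$, assuming that it is finite. Neither approach covers an MTDPP of infinite order. Its durations are in general not a stationary sequence, and if the mean lag is infinite, then infinitely many of them are generated directly from the first one.

The closest work on long random lags concerns finite alphabets. De Santis and Piccioni (2015) characterize uniqueness of the compatible law. Kumar et al.\ (2017) study convergence of the one-dimensional marginals, by representing an ancestral line as a renewal process; we use this representation too. Hammond and Sheffield (2013) show that exact copying at power-law lags produces fractional Brownian motion. An MTD sequence is also a Markov chain indexed by a random tree. Laws of large numbers for tree-indexed chains are given by Guyon (2007) for the binary tree, and by Weibel (2025), in mean square, for trees of general shape.

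In this article, we treat all weight sequences at once. Theorem \ref{th:slln} is a strong law that uses nothing beyond the definition of the model. Theorem \ref{th:mean} gives the limit of $m(t)/t$, and Theorem \ref{th:clt} is a central limit theorem. For a shared transition density, the conditions of these two theorems are necessary and sufficient for the conclusion to hold for all weights. Theorem \ref{th:rate} gives almost sure rates, including a law of the iterated logarithm. Under the hypotheses of ZKS, it follows that all moments of $N(t)/t$ converge, which answers their question about $m(t)$.

Several classical ideas enter the proofs. The maximal inequality behind Theorem \ref{th:slln} uses a variant of the splitting of Nummelin (1978) and Athreya and Ney (1978) that needs no small set. Martingale approximation through the Poisson equation is due to Gordin and Lif\v{s}ic (1978). For the almost sure rates we sum martingale projections, in the manner of Hannan (1973) and Cuny (2015).

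Section \ref{sec:model} defines the model, states the results, and gives examples. Section \ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material, which follows the references.

\section{MTD point processes of arbitrary order}\label{sec:model}

Write $X_1,X_2,\dots$ for the durations, $t_n=X_1+\dots+X_n$ for the arrival times, and $N(t)=\#\{n\ge1:t_n\le t\}$.

\subsection{Conditional duration density}

Let $f_X$ be a density on $(0,\infty)$, with distribution $\pi$ and mean $\mu\in(0,\infty]$. For each $l\ge1$, let $f_l(u\,|\,v)$ be the conditional density of $U_l$ given $V_l$, where $U_l$ and $V_l$ both have density $f_X$. A \emph{weight sequence} is any probability distribution $w=(w_l)_{l\ge1}$. Its order is $L=\sup\{l:w_l>0\}\le\infty$.

\begin{definition}\label{def:model}
$N(t)$ is an MTDPP with marginal $\pi$ if $X_1\sim\pi$ and, for $i\ge2$, the density of $X_i$ given the earlier durations is
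\begin{equation}\label{eq:model}
\sum_{l\ge1}w_l\,f_l(x_i\,|\,x_{i-l}),\qquad\text{where } x_j=x_1\text{ for }j\le0 .
\end{equation}
\end{definition}

By induction, every $X_i$ has distribution $\pi$.

\begin{remark}
In ZKS, $L<\infty$, and at a step $i\le L$ the lags $l\ge i$ use $f_{i-1}$ in place of $f_l$. For identical components, which is the setting of their theorem, the two definitions coincide. For different components with $w_1,\dots,w_L>0$, their density at step $i\le L$ is at most $1/w_{i-1}$ times \eqref{eq:model}. The law of their process then has a bounded density with respect to ours, so Theorem \ref{th:slln} and the $L^r$ convergence in Theorem \ref{th:mean}(i) hold for it as well.
\end{remark}

Let $K_l(v,du)=f_l(u\,|\,v)\,du$ and $K=\sum_lw_lK_l$. These kernels preserve $\pi$. We write $\pi(f)=\int f\,d\pi$, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. Let $\I$ be the $\sigma$-field of sets $B$ with $K\one_B=\one_B$ $\pi$-a.e., and let $\Pi$ denote conditional expectation given $\I$ under $\pi$. Applying $\Pi$ to the identity function gives a function $\mu_\I$ with values in $(0,\infty]$.

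\subsection{Model properties}

We begin with the strong law.

\begin{theo}\label{th:slln}
For every MTDPP with marginal $\pi$ and every $f\in L^1(\pi)$, almost surely,
\[
\frac1n\sum_{i=1}^nf(X_i)\to\Pi f(X_1)
\qquad\text{and}\qquad
\frac{N(t)}t\to\frac1{\mu_\I(X_1)},
\]
with $1/\infty=0$. In particular, $N(t)/t\to1/\mu$ almost surely if and only if $\mu_\I=\mu$ $\pi$-a.e.
\end{theo}

If one component with positive weight has a positive density, then $\I$ is trivial and the limit is $1/\mu$. Thus Theorem \ref{th:slln} contains Theorem 1 of ZKS, and shows that the drift inequality, continuity, equality of the components, and finiteness of $L$ and $\mu$ can all be dropped.

Convergence of the mean does need a condition, because short durations can generate long runs of short durations. Let $\chi(x)=\min(x,1)$.

\begin{theo}\label{th:mean}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] Suppose that, for some $s\in(0,1)$ and $J<\infty$, the function $a=\sum_{j\ge0}\big(s\sum_{l\le J}w_lK_l\big)^j\chi$ satisfies $\pi(a^{-r})<\infty$. Then $N(t)/t\to1/\mu_\I(X_1)$ in $L^r$. In particular, $m(t)/t\to\pi(1/\mu_\I)$.
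\item[(ii)] Suppose that $K_l=K$ for all $l$, and let $a_s=\sum_{j\ge0}s^jK^j\chi$. Then $N(t)/t$ converges in $L^r$ for every weight sequence if and only if
\begin{equation}\label{eq:res}
\pi(a_s^{-r})<\infty\quad\text{for some }s\in(0,1).
\end{equation}
If \eqref{eq:res} fails, there are weights for which $E[N(t)^r]=\infty$ for all $t>0$.
\end{enumerate}
\end{theo}

For the fluctuations we keep one of the assumptions of ZKS:
\begin{enumerate}
\item[(C)] $f_l=f_{U|V}$ for all $l$, and $f_{U|V}(u\,|\,v)>0$ for $\pi\otimes\pi$-a.e.\ $(u,v)$.
\end{enumerate}
Under (C), $K$ does not depend on the weights. For $\mu<\infty$, put $g(x)=x-\mu$. Let $P_x$ and $E_x$ refer to conditioning on $X_1=x$, and define the centering
\[
c(t,x)=\max\{n\ge0:E_x[t_n]\le t\},\qquad t_0=0.
\]

\begin{theo}\label{th:clt}
Assume (C) and $E[X_1^2]<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] The Poisson equation $h-Kh=g$ has a solution $h\in L^2(\pi)$.
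\item[(b)] For every weight sequence there is a constant $\sigma^2\in(0,\infty)$ such that
\[
\{N(t)-c(t,X_1)\}/\sqrt t\ \Rightarrow\ \mathrm{N}(0,\sigma^2/\mu^3),
\]
both unconditionally and under $P_x$ for $\pi$-a.e.\ $x$.
\item[(c)] For every weight sequence there is a measurable function $\tilde c$ such that $\{N(t)-\tilde c(t,X_1)\}/\sqrt t$ is bounded in probability as $t\to\infty$.
\end{enumerate}
In that case, taking $\pi(h)=0$, we have $\|h\|_2^2-\|Kh\|_2^2\le\sigma^2\le\|h\|_2^2$ for all weights. If $(U,V)$ is exchangeable and $e_g$ is the spectral measure of $g$ for the self-adjoint operator $K$, then
\begin{equation}\label{eq:var}
\sigma^2=\int\frac{e_g(d\lambda)}{(1-\lambda)^2\,I_w(\lambda)},\qquad
I_w(\lambda)=\int_0^1\Big|1-\lambda\sum_lw_le^{2\pi\mathrm{i}l\theta}\Big|^{-2}d\theta .
\end{equation}
\end{theo}

For $L=1$, condition (a) is sufficient but not necessary for a central limit theorem (Kipnis and Varadhan, 1986). It becomes necessary once all weights are allowed. In contrast with exact copying, long lags never change the order of the Gaussian term. They act on the centering, through the truncated mean lag $A(y)=\sum_lw_l\min(l,y)$.

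\begin{prop}\label{pr:center}
Assume (C) and $\mu<\infty$, and let $h\in L^1(\pi)$ satisfy $h-Kh=g$ and $\pi(h)=0$.
\begin{enumerate}
\item[(i)] For $\pi$-a.e.\ $x$, as $t\to\infty$,
\[
c(t,x)=\frac t\mu-\frac{A(t/\mu)}\mu\{Kh(x)+o(1)\}+O(1).
\]
\item[(ii)] Suppose that $h\in L^2(\pi)$ and that $E[U\,|\,V]$ is not constant. Then $\{N(t)-t/\mu\}/\sqrt t\Rightarrow\mathrm{N}(0,\sigma^2/\mu^3)$ if and only if $\sum_{l>n}w_l=o(n^{-1/2})$. If $A(n)/\sqrt n\to\infty$, then $\{N(t)-t/\mu\}/A(t/\mu)\to-Kh(X_1)/\mu$ in probability.
\end{enumerate}
\end{prop}

Together with Proposition \ref{pr:center}(i), the next result gives the speed of convergence in the strong law.

\begin{theo}\label{th:rate}
Assume (C), and let $\sum_{j\ge0}\|K^jg\|_p<\infty$ for some $p\in(1,2]$. For every weight sequence, the following holds almost surely. If $p<2$, then $N(t)-c(t,X_1)=o(t^{1/p})$. If $p=2$, then, with $\sigma$ as in Theorem \ref{th:clt},
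\[
\limsup_{t\to\infty}\ \pm\frac{N(t)-c(t,X_1)}{\sqrt{2t\log\log t}}=\frac{\sigma}{\mu^{3/2}} .
\]
\end{theo}

Finally, we return to the hypotheses of ZKS. Their proof, applied with $L=1$, shows that these imply the following condition.
\begin{enumerate}
\item[(G)] Condition (C) holds, and $\|K^j(x,\cdot)-\pi\|_{\rm TV}\le C\tau(x)\varrho^j$ for all $j$ and $\pi$-a.e.\ $x$, for some $C<\infty$, $\varrho\in(0,1)$ and $\tau\ge1$ with $\pi(\tau)<\infty$.
\end{enumerate}

\begin{prop}\label{pr:geom}
Under (G), condition \eqref{eq:res} holds for all $r$. Hence $E[\{N(t)/t\}^r]\to\mu^{-r}$ for all $r\ge1$ and all weights. If also $E[X_1^{p+\delta}]<\infty$ for some $p\in(1,2]$ and $\delta>0$, then $\sum_j\|K^jg\|_p<\infty$. So Theorem \ref{th:rate} applies, and for $p=2$ condition (a) of Theorem \ref{th:clt} holds.
\end{prop}

\subsection{Examples}

\paragraph{Example 1: Scaled-Lomax and Burr MTDPPs.}
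In the Burr model of ZKS, with parameters $\gamma,\lambda>0$ and $\kappa>1$, the variable $y=(x/\lambda)^\gamma$ moves to $\epsilon(1+y)$, where $\epsilon$ is independent of $y$ and $P(\epsilon>z)=(1+z)^{-\kappa}$. Their scaled-Lomax model is the case $\gamma=1$, $\kappa=\alpha$, $\lambda=\alpha\phi$.

The function $b\mapsto E[\epsilon^b]=\Gamma(1+b)\Gamma(\kappa-b)/\Gamma(\kappa)$ is strictly convex and equals one at $0$ and $\kappa-1$. So, for $0<b<\min(1,\kappa-1)$, the function $\tau=1+y^b$ satisfies $K\tau\le E[\epsilon^b]\tau+1$ with $E[\epsilon^b]<1$. On each sublevel set of $\tau$, the transition densities have a common positive lower bound. By Theorem 15.0.1 of Meyn and Tweedie (2009), (G) holds for every $\kappa>1$.

Hence $N(t)/t\to1/\mu$ almost surely and in every $L^r$ on the whole parameter space. ZKS obtain the almost sure limit for $\kappa>\max\{2,1+1/\gamma\}$, which excludes their log-logistic model $\kappa=2$. Theorem \ref{th:rate} applies to every $p\in(1,2]$ with $p<\gamma(\kappa-1)$.

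For the scaled-Lomax model, their bound $\lim m(t)/t\le1/\phi$ is replaced by the exact value $\lim m(t)/t=(\alpha-2)^+/(\alpha\phi)$. For $\alpha>2$ we have $Kg=g/(\alpha-1)$, so $Kh(x)=(x-\mu)/(\alpha-2)$. For $\alpha>3$, formula \eqref{eq:var} gives
\[
\sigma^2=\frac{\mu^2(\alpha-1)^3}{(\alpha-2)^2(\alpha-3)\,I_w(1/(\alpha-1))}.
\]

\paragraph{Example 2: A family without geometric drift.}
Let $\pi$ spread mass $2^{-k}$ uniformly on $C_k=(4^{-k},4^{1-k}]$, for $k\ge1$. Fix $b>0$, put $\delta_k=2^{-bk}$, and let $\nu$ be the probability measure proportional to $\sum_k\delta_k\pi(\cdot\cap C_k)$. For $x\in C_k$, set
\[
K(x,\cdot)=(1-\delta_k)\,\pi(\cdot\,|\,C_k)+\delta_k\,\nu .
\]
This kernel is reversible for $\pi$ and satisfies (C). It violates (G), as one sees by integrating $K^j(x,C_k)\ge(1-\delta_k)^j$ over $C_k$ with $j=\lfloor1/\delta_k\rfloor$.

On $C_k$ we have $K^j\chi\le4^{1-k}+j\delta_k$ and $K\chi\ge\delta_k\nu(\chi)$, so $a_s$ is of order $4^{-k}+\delta_k$. The Poisson equation forces the mean of $h$ on $C_k$ to be $\nu(h)+\bar g_k/\delta_k$, where $\bar g_k\to-\mu$ is the mean of $g$ on $C_k$. It is solved by $h=g-\bar g_k+\bar g_k/\delta_k$ on $C_k$.

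The three limit theorems therefore have different ranges. The strong law holds for every $b$. The elementary renewal theorem holds for all weights exactly when $b<1$. The central limit theorem holds for all weights exactly when $b<1/2$.

\section{Summary and discussion}\label{sec:disc}

The strong law is a property of every MTDPP with a common marginal. With a shared positive transition density, the validity of the elementary renewal theorem and of the central limit theorem for all weights is decided by the first-order chain alone. This is convenient when the weights and the order are unknown and must be estimated.

The necessity statements concern all weights together, and the weights constructed in their proofs have infinite order. For one fixed weight sequence, \eqref{eq:res} and condition (a) are sufficient, and we do not claim that they are necessary. We have not treated fluctuations with lag-dependent components, or stable limits for durations of infinite variance.

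\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alsmeyer, G. (1994), ``On the Markov renewal theorem,'' \emph{Stochastic Processes and their Applications}, 50, 37--56.
\item Athreya, K. B. and Ney, P. (1978), ``A new approach to the limit theory of recurrent Markov chains,'' \emph{Transactions of the American Mathematical Society}, 245, 493--501.
\item Bercu, B. and Touati, A. (2008), ``Exponential inequalities for self-normalized martingales with applications,'' \emph{The Annals of Applied Probability}, 18, 1848--1869.
\item Cuny, C. (2015), ``A compact LIL for martingales in 2-smooth Banach spaces with applications,'' \emph{Bernoulli}, 21, 374--400.
\item Daley, D. J. (1971), ``Weakly stationary point processes and random measures,'' \emph{Journal of the Royal Statistical Society, Series B}, 33, 406--428.
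\item De Santis, E. and Piccioni, M. (2015), ``One-dimensional infinite memory imitation models with noise,'' \emph{Journal of Statistical Physics}, 161, 346--364.
\item Gordin, M. I. and Lif\v{s}ic, B. A. (1978), ``The central limit theorem for stationary Markov processes,'' \emph{Soviet Mathematics Doklady}, 19, 392--394.
\item Guyon, J. (2007), ``Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging,'' \emph{The Annals of Applied Probability}, 17, 1538--1569.
\item Hall, P. and Heyde, C. C. (1980), \emph{Martingale Limit Theory and Its Application}, New York: Academic Press.
\item Hammond, A. and Sheffield, S. (2013), ``Power law P\'olya's urn and fractional Brownian motion,'' \emph{Probability Theory and Related Fields}, 157, 691--719.
\item Hannan, E. J. (1973), ``Central limit theorems for time series regression,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 26, 157--170.
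\item Heyde, C. C. and Scott, D. J. (1973), ``Invariance principles for the law of the iterated logarithm for martingales and processes with stationary increments,'' \emph{The Annals of Probability}, 1, 428--436.
\item Kipnis, C. and Varadhan, S. R. S. (1986), ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions,'' \emph{Communications in Mathematical Physics}, 104, 1--19.
\item Kumar, R., Raghu, M., Sarl\'os, T., and Tomkins, A. (2017), ``Linear additive Markov processes,'' in \emph{Proceedings of WWW 2017}; arXiv:1704.01255.
\item Le, N. D., Martin, R. D., and Raftery, A. E. (1996), ``Modeling flat stretches, bursts, and outliers in time series using mixture transition distribution models,'' \emph{Journal of the American Statistical Association}, 91, 1504--1515.
\item Meyn, S. P. and Tweedie, R. L. (2009), \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press.
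\item Nummelin, E. (1978), ``A splitting technique for Harris recurrent Markov chains,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43, 309--318.
\item Raftery, A. E. (1985), ``A model for high-order Markov chains,'' \emph{Journal of the Royal Statistical Society, Series B}, 47, 528--539.
\item Weibel, J. (2025), ``Ergodic theorem for branching Markov chains indexed by trees with arbitrary shape,'' \emph{Journal of Applied Probability}, 62, 1089--1104.
\item Zheng, X., Kottas, A., and Sans\'o, B. (2022), ``On construction and estimation of stationary mixture transition distribution models,'' \emph{Journal of Computational and Graphical Statistics}, 31, 283--293.
\item Zheng, X., Kottas, A., and Sans\'o, B. (2024), ``Mixture modeling for temporal point processes with memory,'' arXiv:2407.03774 (revised version).
\end{list}
\endgroup

\clearpage
\begin{center}\Large\bf Supplementary Material\end{center}
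\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Theoretical results}

\subsection{Notation}

Put $X_j=X_1$ for $j\le0$, and $\F_i=\sigma(X_1,\dots,X_i)$. For $f\in L^1(\pi)$ and $i\ge2$, define the martingale differences and their sums,
\[
D_i(f)=f(X_i)-\sum_lw_lK_lf(X_{i-l}),\qquad M_n(f)=\sum_{i=2}^nD_i(f),
\]
with $M_n(f)=0$ for $n\le1$. For $f\ge0$, let $f^*=\sup_nn^{-1}\sum_{i=1}^nf(X_i)$. The letter $C$ denotes finite constants.

For $\pi$-a.e.\ $x$, the measure $K_l(x,\cdot)$ has a Lebesgue density and gives no mass to $\{f_X=0\}$. After a change on a $\pi$-null set of $x$, which does not affect the process, we may therefore write $K_l(x,dy)=k_l(x,y)\pi(dy)$ for all $x$ and $l$.

Let $\Lambda_j$ be the sum of the first $j$ terms of an i.i.d.\ sequence with law $w$, and let $d_i=\min\{j\ge0:\Lambda_j\ge i-1\}$. Then $d_i\to\infty$ almost surely. If the components are identical, following the lags back from $i$ to $1$ shows that the law of $X_i$ under $P_x$ is $Q_i(x,\cdot)$, where
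\begin{equation}\label{eq:Q}
Q_i=\sum_{j\ge0}P(d_i=j)\,K^j .
\end{equation}

Under (C), $K$ is $\pi$-irreducible and aperiodic with invariant law $\pi$. The $f$-norm ergodic theorem (Meyn and Tweedie, 2009, Theorem 14.0.1) then gives the following. If $F\ge1$ and $\pi(F)<\infty$, then for $\pi$-a.e.\ $x$ all $K^jF(x)$ are finite and
\begin{equation}\label{eq:fnorm}
\sup_{|\psi|\le F}|K^j\psi(x)-\pi(\psi)|\to0 .
\end{equation}
The same holds with $Q_j$ in place of $K^j$. By approximation with bounded functions, also $\|K^j\psi\|_2\to0$ and $\|Q_j\psi\|_2\to0$ for all $\psi\in L^2(\pi)$ with $\pi(\psi)=0$.

\subsection{Theorem 1}

The main step is a maximal inequality. We obtain it by dominating the partial sums by those of a stationary sequence.

\begin{lemma}\label{le:max}
There are sets $B_\eps$, increasing as $\eps\downarrow0$ to a set of $\pi$-measure one, such that for all $f\ge0$ and $\lambda>0$,
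\[
P(X_1\in B_\eps,\ f^*>\lambda)\le\frac{2\pi(f)}{\eps\lambda}.
\]
\end{lemma}

\begin{proof}
Assume $\pi(f)<\infty$. Let $q(y)=\sum_lw_l\int\min\{k_l(x,y),1\}\pi(dx)$. Since $\int k_l(x,y)\pi(dx)=1$ for a.e.\ $y$, we have $q>0$ a.e. Take $B=B_\eps=\{q\ge\eps\}$, and define the sub-Markov kernels
\[
R_l(x,dy)=K_l(x,dy)-\one_B(y)\min\{k_l(x,y),1\}\pi(dy),\qquad R=\sum_lw_lR_l .
\]
Then $\pi-\pi R=q\one_B\pi\ge\eps\one_B\pi$. Integrating $R^jf$ and summing the telescoping series gives
\begin{equation}\label{eq:green}
\int_B\sum_{j\ge0}R^jf\,d\pi\le\pi(f)/\eps .
\end{equation}

We construct the process from $X_1$ and independent copies $\omega_i=(\ell_i,Z_i,\xi_i,\xi_i')$, $i\ge2$, of a vector with independent entries, where $\ell_i\sim w$, $Z_i\sim\pi$, and $\xi_i,\xi_i'$ are uniform on $(0,1)$. The parent of $i$ is $\max(i-\ell_i,1)$; let $x$ be its value. Call $i$ \emph{fresh} if $Z_i\in B$ and $\xi_i\le k_{\ell_i}(x,Z_i)$, and in that case set $X_i=Z_i$. Otherwise, use $\xi_i'$ to draw $X_i$ from the normalized measure $R_{\ell_i}(x,\cdot)$. This yields \eqref{eq:model}.

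Let $\Phi(x,\omega_i)$ be the value so drawn in the non-fresh case, and a cemetery point $\partial$ in the fresh case. Put $\Phi(\partial,\cdot)=\partial$, and let all functions vanish at $\partial$. Then $E[f(\Phi(x,\omega_i));\ell_i=l]=w_lR_lf(x)$.

For $r\ge2$ and a starting value $y$, define
\[
Y^{r,y}_i=\partial\ \ (i<r),\qquad Y^{r,y}_r=y,\qquad Y_i^{r,y}=\Phi(Y^{r,y}_{i-\ell_i},\omega_i)\ \ (i>r),
\]
and put $F_r(y)=\sum_{i\ge r}f(Y_i^{r,y})$. This is a function of $(y,\omega_{r+1},\omega_{r+2},\dots)$ that does not depend on $r$. Summing over the chains $r=i_0<\dots<i_j$ with $\ell_{i_k}=i_k-i_{k-1}$ gives $E[F_r(y)]=\sum_{j\ge0}R^jf(y)$. Hence
\[
\zeta_r=\one_B(Z_r)F_r(Z_r)+\one_B(X_1)\{f(X_1)+F_r(\Phi(X_1,\omega_r))\},\qquad r\ge2,
\]
is a nonnegative stationary sequence, and $E[\zeta_r]\le2\pi(f)/\eps$ by \eqref{eq:green}.

Given $i\ge2$, go back along its ancestral line, starting at $i$, to the first index $r$ that is fresh or has parent $1$. Then $2\le r\le i$ and $X_i=Y_i^{r,X_r}$. Moreover, either $X_r=Z_r\in B$ or $X_r=\Phi(X_1,\omega_r)$. Thus, on $\{X_1\in B\}$,
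\[
\sum_{i=1}^nf(X_i)\le\sum_{r=2}^{n+1}\zeta_r\qquad\text{for all }n .
\]
The maximal ergodic inequality for $(\zeta_r)$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:slln}}]
The values at the parent of $i$ and at $i$ have joint law $\pi(dx)K(x,dy)$. So, if $f_0$ is $\I$-measurable, then $f_0(X_i)=f_0(X_1)$ for all $i$, almost surely.

Next let $u$ be bounded. For each $l$, the sums over $2\le i\le n$ of $K_lu(X_{i-l})$ and of $K_lu(X_i)$ differ by at most $2\|u\|_\infty\min(l,n)$. Therefore
\[
\Big|\sum_{i=2}^n(u-Ku)(X_i)-M_n(u)\Big|\le2\|u\|_\infty A(n)=o(n).
\]
The martingale $M_n(u)$ has bounded increments, so it is $o(n)$ almost surely. Since $\Pi(u-Ku)=0$, the first assertion holds for all $f'=f_0+u-Ku$ with $f_0$ bounded and $\I$-measurable.

Such functions are dense in $L^2(\pi)$, and hence in $L^1(\pi)$. Indeed, $K$ is a contraction of $L^2(\pi)$, so this space is the sum of the fixed space of $K$ and the closure of the range of $I-K$. A fixed function $f$ satisfies $\iint\{f(y)-f(x)\}^2K(x,dy)\pi(dx)=0$, and so is $\I$-measurable.

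For $f\in L^1(\pi)$ and $f'$ as above,
\[
\limsup_n\Big|\frac1n\sum_{i=1}^nf(X_i)-\Pi f(X_1)\Big|\le|f-f'|^*+|\Pi(f-f')(X_1)| .
\]
By Lemma \ref{le:max}, the probability that $X_1\in B_\eps$ and the right side exceeds $2\lambda$ is at most $(1+2/\eps)\|f-f'\|_1/\lambda$. Letting $f'\to f$, and then $\lambda,\eps\downarrow0$, proves the first assertion.

Apply it to $\min(x,k)$ and let $k\to\infty$, to get $\liminf t_n/n\ge\mu_\I(X_1)$. Apply it to the integrable functions $x\one\{\mu_\I(x)\le k\}$, to get $t_n/n\to\mu_\I(X_1)$ on $\{\mu_\I(X_1)<\infty\}$. Thus $t_n/n\to\mu_\I(X_1)>0$ almost surely. The limit of $N(t)/t$ follows from $t_{N(t)}\le t<t_{N(t)+1}$.
\end{proof}

\subsection{Theorem 2}

\begin{proof}[\textbf{Proof of Theorem \ref{th:mean}}]
(i) By Theorem \ref{th:slln}, it suffices to show that $\{N(t)/t\}^r$, $t\ge1$, is uniformly integrable. We have $0<a\le\bar a:=1/(1-s)$ and $\sum_{l\le J}w_lK_la=(a-\chi)/s$. Choose $\theta>0$ such that $1-e^{-\theta y}\ge\theta\sqrt s\,y$ on $[0,\bar a]$. Then
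\[
E[e^{-\theta a(X_i)}\,|\,\F_{i-1}]\le\exp\{-\theta\sqrt s\,E[a(X_i)\,|\,\F_{i-1}]\}.
\]
By the maximal inequality for nonnegative supermartingales, the variables
\[
H_k=\sup_{n\ge k}\sum_{k<i\le n}\{\sqrt s\,E[a(X_i)\,|\,\F_{i-1}]-a(X_i)\}\ge0
\]
satisfy $P(H_k>y\,|\,\F_k)\le e^{-\theta y}$. For $1\le k\le n$, put $S_k=\sum_{j=k}^na(X_j)$, and let $S_{n+1}=0$. Keeping only the lags up to $J$ gives
\[
\sum_{k<i\le n}E[a(X_i)\,|\,\F_{i-1}]\ge\frac1s\sum_{j=k}^{n-J}(a-\chi)(X_j)\ge\frac1s(S_k-t_n-J\bar a).
\]
Hence $(s^{-1/2}-1)S_k\le s^{-1/2}(t_n+J\bar a)+H_k$. So there is a constant $C$, depending only on $s$ and $J$, such that on $\{t_n\le t\}$ with $t\ge1$,
\begin{equation}\label{eq:fwd}
t+S_k\le Ct(1+H_k),\qquad 1\le k\le n .
\end{equation}

On the other hand,
\[
\sum_{k=1}^n\frac{a(X_k)}{(t+S_k)^2}\le\sum_{k=1}^n\Big(\frac1{t+S_{k+1}}-\frac1{t+S_k}\Big)\le\frac1t .
\]
So at least $n/2$ of the terms on the left are at most $2/(nt)$. On $\{t_n\le t\}$, each such index $k$ satisfies $(1+H_k)^2/a(X_k)\ge n/(2C^2t)$, by \eqref{eq:fwd}.

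Let $W=2C^2(1+H)^2/a(X)$, where $X\sim\pi$ and $H$ is an independent exponential variable with rate $\theta$. By the conditional tail bound for $H_k$, the variable $W$ stochastically dominates $2C^2(1+H_k)^2/a(X_k)$ for every $k$. Markov's inequality for the number of such indices gives
\[
P(N(t)\ge n)=P(t_n\le t)\le2P(W\ge n/t).
\]
Thus $P(N(t)/t\ge y)\le2P(W\ge y)$ for all $y>0$ and $t\ge1$. Since $E[W^r]<\infty$, uniform integrability follows.

(ii) Suppose that \eqref{eq:res} holds. Given $w$, choose $J$ with $w_1+\dots+w_J>s$. Applying (i) with $s/(w_1+\dots+w_J)$ in place of $s$ gives $a=a_s$, and hence convergence in $L^r$.

Now suppose that \eqref{eq:res} fails. Consider weights with $s_n:=w_1+\dots+w_n\ge1/2$ for all $n$. For $i\le n$ and $j\ge1$ we have $P(d_i\ge j)\le s_n^{j-1}$, so $Q_i\chi\le2a_{s_n}$ by \eqref{eq:Q}. For $t<1$, the event $\{t_n>t\}$ equals $\{\sum_{i\le n}\chi(X_i)>t\}$. Its $P_x$-probability is thus at most $2na_{s_n}(x)/t$, and
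\[
E[N(t)^r]\ge\sum_nn^{r-1}P(t_n\le t)\ge\frac12\sum_nn^{r-1}\pi\{a_{s_n}\le t/(4n)\}.
\]
Since $\pi(a_s^{-r})=\infty$ for each $s$, we can choose $0=n_0<n_1<\cdots$ such that
\[
\sum_{n_{k-1}<n\le n_k}n^{r-1}\pi\{a_{1-2^{-k}}\le1/(4kn)\}\ge1,\qquad k\ge1.
\]
Put weight $2^{-k}$ on the lag $n_{k-1}+1$, so that $s_n=1-2^{-k}$ for $n_{k-1}<n\le n_k$. Every block with $k\ge1/t$ contributes at least $1/2$ to the lower bound. Hence $E[N(t)^r]=\infty$ for $t<1$, and by monotonicity for all $t>0$.
\end{proof}

\subsection{Theorem 3}

Condition (C) is assumed from now on. Write $e_n(x)=E_x[t_n]$. By \eqref{eq:fnorm}, $e_n(x)-e_{n-1}(x)\to\mu$ for a.e.\ $x$, so $c(t,x)\sim t/\mu$.

Let $G_k=\sum_jP(\Lambda_j=k)K^j$, so that $G_0=I$ and $G_k=\sum_{l\le k}w_lG_{k-l}K$ for $k\ge1$. From $f(X_n)=D_n(f)+\sum_lw_lKf(X_{n-l})$, induction on $n$ gives $f(X_n)-Q_nf(X_1)=\sum_{k=0}^{n-2}D_{n-k}(G_kf)$. Summing, we obtain
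\begin{equation}\label{eq:dec}
t_n-e_n(X_1)=\sum_{k\ge0}M_{n-k}(G_kg)=\sum_{i=2}^nD_i\Big(\sum_{k\le n-i}G_kg\Big).
\end{equation}

\subsubsection{Lemmas}

The first lemma identifies the variance. The other two are used for necessity.

\begin{lemma}\label{le:qv}
For $f\in L^2(\pi)$ with $\pi(f)=0$, there is a constant $\sigma^2(f)$ such that $n^{-1}\sum_{i=2}^nD_i(f)^2\to\sigma^2(f)$ almost surely and in $L^1$. It satisfies $\|f\|_2^2-\|Kf\|_2^2\le\sigma^2(f)\le\|f\|_2^2$. If $K$ is self-adjoint, then $\sigma^2(f)=\int I_w(\lambda)^{-1}e_f(d\lambda)$.
\end{lemma}

\begin{proof}
For a sequence $z=(z_i)$, consider the seminorm $[z]=\limsup_n(n^{-1}\sum_{i=2}^nz_i^2)^{1/2}$. Let $\psi\in L^2(\pi)$. By Theorem \ref{th:slln}, almost surely $\psi(X_n)^2=o(n)$, $[\psi(X_{\cdot-k})]=\|\psi\|_2$ for every integer $k$, and
\begin{equation}\label{eq:tail}
\Big[\sum_{l>J}w_l\psi(X_{\cdot-l})\Big]\le\{2(\psi^2)^*\}^{1/2}\sum_{l>J}w_l\to0\qquad(J\to\infty).
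\end{equation}
In particular, $[D(\psi)]\le2\|\psi\|_2$. For $k\ge1$ and bounded $\psi,\psi'$, the martingale strong law gives
\begin{equation}\label{eq:orth}
n^{-1}\sum_{i=2}^nD_i(\psi)\psi'(X_{i-k})\to0\quad\text{almost surely}.
\end{equation}
By Cauchy--Schwarz and the seminorm bounds, \eqref{eq:orth} extends to $\psi,\psi'\in L^2(\pi)$.

Fix a sample point at which these facts hold for all the functions $K^af$, $a\ge0$. Every subsequence of $n$ has a further subsequence along which all the limits
\[
\gamma_{a,b}(k)=\lim n^{-1}\sum_{i=2}^nK^af(X_i)\,K^bf(X_{i-k}),\qquad a,b\ge0,\ k\in\mathbb Z,
\]
exist. By Theorem \ref{th:slln}, \eqref{eq:tail} and \eqref{eq:orth}, they satisfy
\begin{equation}\label{eq:yw}
\begin{gathered}
\gamma_{a,b}(0)=\pi(K^af\,K^bf),\qquad\gamma_{a,b}(-k)=\gamma_{b,a}(k),\qquad|\gamma_{a,b}(k)|\le\|K^af\|_2\|K^bf\|_2,\\
\gamma_{a,b}(k)=\sum_lw_l\,\gamma_{a+1,b}(k-l)\quad(k\ge1).
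\end{gathered}
\end{equation}

This system has at most one solution. Indeed, let $\Delta_j$ be the supremum, over $a+b=j$ and all $k$, of the absolute difference of two solutions. The equations give $\Delta_j\le\Delta_{j+1}$, and the bound gives $\Delta_j\to0$. Hence the limits exist along the whole sequence and are not random.

Expanding the square, and using \eqref{eq:tail} and \eqref{eq:yw}, we get
\[
n^{-1}\sum_{i=2}^nD_i(f)^2\to\sigma^2(f):=\|f\|_2^2-\sum_{l,l'}w_lw_{l'}\gamma_{1,1}(l-l').
\]
The double sum equals $[\sum_lw_lKf(X_{\cdot-l})]^2$, which lies between $0$ and $\|Kf\|_2^2$. The $D_i(f)^2$ are uniformly integrable because all $X_i$ have law $\pi$, so the convergence also holds in $L^1$.

If $K$ is self-adjoint, then $e_f$ is carried by $(-1,1)$, since $\|K^jf\|_2\to0$. For $|\lambda|<1$, let $r_\lambda$ be the autocorrelation function of the causal autoregression with coefficients $\lambda w_l$. By its Yule--Walker equations, $\gamma_{a,b}(k)=\int\lambda^{a+b}r_\lambda(k)e_f(d\lambda)$ solves \eqref{eq:yw}. Finally, $1-\lambda^2\sum_{l,l'}w_lw_{l'}r_\lambda(l-l')$ is the ratio of its innovation variance to its variance, which is $1/I_w(\lambda)$.
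\end{proof}

In the next two lemmas, $g\in L^2(\pi)$ and $s\in(0,1)$ is rational. Define
\[
h_s=\sum_{j\ge0}s^jK^jg,\qquad\nu_{s,x}=(1-s)\sum_{j\ge0}s^jK^{j+1}(x,\cdot).
\]
Then $h_s-sKh_s=g$ and
\begin{equation}\label{eq:nu}
\nu_{s,x}=s\,\nu_{s,x}K+(1-s)K(x,\cdot).
\end{equation}
Let $\mu_{s,x}$ be the mean of $\nu_{s,x}$, and let $v_{s,x}$ be the variance of $h_s$ under $\nu_{s,x}$. Since $\int\nu_{s,x}\,\pi(dx)=\pi$, both are finite for a.e.\ $x$. By \eqref{eq:fnorm}, $\mu_{s,x}\to\mu$ as $s\uparrow1$, for a.e.\ $x$.

\begin{lemma}\label{le:blow}
If $h-Kh=g$ has no solution in $L^2(\pi)$, then $v_{s,x}\to\infty$ as $s\uparrow1$, for $\pi$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Let $p_s=d\nu_{s,x}/d\pi>0$. By \eqref{eq:fnorm}, $\pi\{(1+g^2)|p_s-1|\}\to0$ for a.e.\ $x$. Fix such an $x$; then $\sqrt{p_s}\to1$ in $L^2(\pi)$. Put $u_s=h_s-\nu_{s,x}(h_s)$, so that $u_s-sKu_s=g-\beta_s$ for a constant $\beta_s$.

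Suppose that $v_{s,x}=\|u_s\sqrt{p_s}\|_2^2$ is bounded along a sequence $s\uparrow1$. Along a subsequence, $u_s\sqrt{p_s}$ converges weakly in $L^2(\pi)$ to some $h$. For bounded $\psi$, it follows that $\pi(\psi p_su_s)\to\pi(\psi h)$.

Let $K^*$ be the adjoint Markov kernel. By \eqref{eq:nu}, $K^*p_s\le p_s/s$. So the functions $K^*(\psi p_s)/\sqrt{p_s}$ are bounded in absolute value by $\|\psi\|_\infty\sqrt{p_s}/s$. They converge to $K^*\psi$ in probability, and therefore in $L^2(\pi)$. Thus
\[
\pi(\psi p_sKu_s)=\pi\{u_sK^*(\psi p_s)\}\to\pi(hK^*\psi)=\pi(\psi Kh).
\]
Also $\pi(\psi p_sg)\to\pi(\psi g)$. Now multiply $u_s-sKu_s=g-\beta_s$ by $\psi p_s$ and integrate. The choice $\psi=1$ shows that $\beta_s\to0$. General $\psi$ then gives $h-Kh=g$, a contradiction.
\end{proof}

Given $w_1,\dots,w_J\ge0$ with sum $s<1$, the \emph{defective process} has $X_1\sim\pi$ and conditional laws
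\[
\sum_{l\le J}w_lK(X_{i-l},\cdot)+(1-s)K(X_1,\cdot).
\]

\begin{lemma}\label{le:def}
Let $\eta\in(0,1]$ and $m\ge2(1-\sqrt s)^{-2}$. Suppose that a set $\mathcal L$ of $m$ consecutive lags has $w_l\ge\eta/m$ for all $l\in\mathcal L$. Then, for a.e.\ $x$, the defective process satisfies
\[
\{N(t)-t/\mu_{s,x}\}/\sqrt t\Rightarrow\mathrm N(0,\sigma_x^2/\mu_{s,x}^3)\quad\text{under }P_x,
\qquad\text{with }\ \eta\,v_{s,x}/2\le\sigma_x^2<\infty .
\]
\end{lemma}

\begin{proof}
Under $P_x$, the last $J$ durations form a Markov chain. With probability $(1-s)^J$, the next $J$ durations are all drawn from $K(x,\cdot)$. So the chain satisfies Doeblin's condition, and can be coupled to agree eventually with an ergodic stationary version. We work with that version. Its marginal solves \eqref{eq:nu}, and so equals $\nu=\nu_{s,x}$. In this proof, $D_i(\psi)$ is $\psi(X_i)$ minus its conditional mean given the past, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

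Since $h_s-sKh_s=g$, we have $\sum_{i=1}^n(X_i-\mu_{s,x})=\sum_{i=1}^nD_i(h_s)+O_P(1)$. The central limit theorem for stationary ergodic martingale differences, together with $\{N(t)\ge n\}=\{t_n\le t\}$, gives the stated convergence with $\sigma_x^2=E[D_0(h_s)^2]$.

For the lower bound, let $T(\psi)$ be the standard deviation of $\sum_{i=1}^m\psi(X_i)$. We have $\psi(X_i)=D_i(\psi)+\sum_{l\le J}w_lK\psi(X_{i-l})+\text{constant}$. Stationarity thus gives $T(\psi)\le\sqrt m\,\|\psi\|+sT(K\psi)$. By \eqref{eq:nu}, $\|K\psi\|\le s^{-1/2}\|\psi\|$. Iterating,
\[
T(\psi)\le\sqrt m\,\|\psi\|/(1-\sqrt s).
\]

The conditional law of $X_0$ given the past dominates $\eta\,\Theta$, where
\[
\Theta=\frac sm\sum_{l\in\mathcal L}K(X_{-l},\cdot)+(1-s)K(x,\cdot)
\]
is a random probability measure with mean $\nu$. With $u=h_s-\nu(h_s)$, it follows that
\[
\sigma_x^2\ge\eta\,E[\Var_\Theta(u)]=\eta\Big\{\|u\|^2-\frac{s^2}{m^2}T(Ku)^2\Big\}
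\ge\eta\|u\|^2\Big\{1-\frac1{m(1-\sqrt s)^2}\Big\}\ge\frac{\eta\,v_{s,x}}2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem 3}

\begin{proof}
(a) $\Rightarrow$ (b). Take $\pi(h)=0$ and $\sigma^2=\sigma^2(h)$. Lemma \ref{le:qv} gives the bounds on $\sigma^2$. It also gives \eqref{eq:var}, since $e_g(d\lambda)=(1-\lambda)^2e_h(d\lambda)$. The lower bound equals $E[\Var\{h(U)\,|\,V\}]$, which is positive by (C), because $h$ is not constant.

Summation by parts and \eqref{eq:Q} give
\[
\sum_{k\le n}G_kg=\sum_{j\ge0}P(\Lambda_j\le n)(K^jh-K^{j+1}h)=h-Q_{n+2}h .
\]
So \eqref{eq:dec} becomes $t_n-e_n(X_1)=M_n(h)-\rho_n$, where $\rho_n=\sum_{i=2}^nD_i(Q_{n-i+2}h)$. By orthogonality,
\[
E_x[\rho_n^2]\le\sum_{i=2}^nQ_i\{(Q_{n-i+2}h)^2\}(x).
\]
Write $h=h'+h''$, with $h'$ bounded and $\pi(h')=0$. For all $i$ and $k$,
\begin{align*}
Q_i\{(Q_kh')^2\}(x)&\le\|Q_kh'\|_2^2+\|h'\|_\infty^2\|Q_i(x,\cdot)-\pi\|_{\rm TV},\\
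Q_i\{(Q_kh'')^2\}(x)&\le Q_iQ_k(h''^2)(x)\le E\Big[\sup_{j\ge d_i}K^j(h''^2)(x)\Big].
\end{align*}
By \eqref{eq:fnorm}, $\limsup_nE_x[\rho_n^2]/n\le2\|h''\|_2^2$ for a.e.\ $x$. Letting $\|h''\|_2\to0$ along a sequence gives $E_x[\rho_n^2]=o(n)$.

For a.e.\ $x$, Lemma \ref{le:qv} gives $n^{-1}\sum_{i\le n}D_i(h)^2\to\sigma^2$ $P_x$-almost surely, and hence $\max_{i\le n}D_i(h)^2/n\to0$. Also $E_x[\max_{i\le n}D_i(h)^2]/n\le\sup_jK^j(h^2)(x)<\infty$. These are the three conditions of the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). Thus $\{t_n-e_n(x)\}/\sqrt n\Rightarrow\mathrm N(0,\sigma^2)$ under $P_x$.

For real $y$, take $n=\lceil c(t,x)+y\sqrt t\,\rceil$. Then $n\sim t/\mu$ and $t-e_n(x)=-\mu y\sqrt t+o(\sqrt t)$. So $P_x(N(t)\ge n)=P_x(t_n\le t)\to P(Z\ge\mu^{3/2}y/\sigma)$, where $Z$ is standard normal. Integrating over $x$ gives the unconditional statement.

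(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a). Suppose that (a) fails. We build weights in stages, starting from $n_0=0$ and $s_0=0$. At stage $k$, the weights $w_l$ for $l\le n_{k-1}$ are already fixed, with sum $s_{k-1}<1$. Put $\eta=(1-s_{k-1})/2$. By Lemma \ref{le:blow}, there is a rational $s_k\in[s_{k-1}+\eta,1)$ such that
\[
\pi\{x:\ \eta\,v_{s_k,x}\ge2k^4\mu_{s_k,x}^3\}\ge1-1/k .
\]
Spread the mass $s_k-s_{k-1}$ evenly over the next $m\ge2(1-\sqrt{s_k})^{-2}$ lags, and let $N_k$ be the resulting defective process.

For a.e.\ $x$ in the displayed set, the normal limit in Lemma \ref{le:def} has standard deviation at least $k^2$. It gives mass at most $0.8/k$ to any interval of length $2k$. Convergence to a continuous distribution function is uniform, so there is $T_k\ge k$ with
\[
\int\sup_zP_x\big(|N_k(T_k)-z|\le k\sqrt{T_k}\big)\,\pi(dx)\le2/k .
\]
Choose $n_k\ge n_{k-1}+m$ with $P(N_k(T_k)\ge n_k)\le1/k$, and give weight zero to the remaining lags up to $n_k$.

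Since $1-s_k\le2^{-k}$, this defines a weight sequence. For $i\le n_k$, every lag beyond $n_k$ points to $X_1$. So the first $n_k$ durations of the corresponding MTDPP have the same law as those of $N_k$. Hence, for any $\tilde c$,
\[
P\big(|N(T_k)-\tilde c(T_k,X_1)|\le k\sqrt{T_k}\big)\le3/k ,
\]
and (c) fails.
\end{proof}

\subsection{Theorem 4}

Let $b_n=n^{1/p}$ if $p<2$, and $b_n=\{n\log\log\max(n,16)\}^{1/2}$ if $p=2$.

\begin{lemma}\label{le:rate}
For $f\in L^p(\pi)$, we have $E[\one_{B_\eps}(X_1)\sup_n|M_n(f)|/b_n]\le C\|f\|_p$, where $C$ depends only on $p$ and $\eps$. Almost surely, $D_n(f)=o(b_n)$, and if $p<2$ then $M_n(f)=o(b_n)$.
\end{lemma}

\begin{proof}
Take $\|f\|_p=1$. For $p<2$, let $f^{(i)}=f\one\{|f|\le b_i\}$. By Fubini's theorem,
\[
\sum_ib_i^{-2}E[D_i(f^{(i)})^2]\le\sum_ib_i^{-2}\|f^{(i)}\|_2^2\le C,\qquad
\sum_ib_i^{-1}E|D_i(f-f^{(i)})|\le2\sum_ib_i^{-1}\|f-f^{(i)}\|_1\le C .
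\]
So $\sum_iD_i(f)/b_i$ converges almost surely and, by Doob's inequality, the supremum of its absolute partial sums has mean at most $C$. Summation by parts and Kronecker's lemma give the claims.

For $p=2$, Lemma \ref{le:qv} gives $D_n(f)=o(\sqrt n)$. Let $V_n=\sum_{i=2}^n\{D_i(f)^2+E[D_i(f)^2\,|\,\F_{i-1}]\}$ and $\bar V=\sup_nV_n/n$. Then $\bar V\le2(f^2)^*+6(K(f^2))^*$, so $P(X_1\in B_\eps,\bar V>y)\le C/y$ by Lemma \ref{le:max}.

Since $e^{z-z^2/2}\le1+z+z^2/2$, the process $\exp\{\theta M_n(f)-\theta^2V_n/2\}$ is a supermartingale for each real $\theta$, as in Bercu and Touati (2008). Thus
\[
P\Big(\max_{j\le n}|M_j(f)|\ge z,\ \bar V\le y\Big)\le2\exp\{-z^2/(2ny)\}.
\]
Take $n=2^k$, $z=\lambda b_{2^{k-1}}$ and $y=\lambda^{3/2}$, and sum over $k\ge1$. For $\lambda\ge256$, this gives
\[
P\Big(X_1\in B_\eps,\ \sup_n|M_n(f)|/b_n>\lambda\Big)\le C\lambda^{-3/2}+Ce^{-\sqrt\lambda/8},
\]
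which is integrable in $\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rate}}]
The function $h=\sum_jK^jg=\sum_kG_kg$ solves the Poisson equation in $L^p(\pi)$, and $\sum_k\|G_kg\|_p\le\sum_j\|K^jg\|_p<\infty$. By \eqref{eq:dec},
\[
t_n-e_n(X_1)-M_n(h)=-\sum_{k\ge0}\{M_n(G_kg)-M_{n-k}(G_kg)\}.
\]
By Lemma \ref{le:rate}, each term is $o(b_n)$ almost surely. After division by $b_n$, the $k$th term is at most $2\sup_j|M_j(G_kg)|/b_j$ in absolute value. These bounds are summable almost surely on each event $\{X_1\in B_\eps\}$. By dominated convergence,
\begin{equation}\label{eq:approx}
t_n-e_n(X_1)=M_n(h)+o(b_n)\quad\text{almost surely}.
\end{equation}
For $p<2$, the right side is $o(b_n)$.

For $p=2$, we use Theorem 1 of Heyde and Scott (1973). It implies that a martingale $M_n$ with differences $D_n$ and $\varsigma_n^2=E[M_n^2]\to\infty$ satisfies $\limsup\pm M_n/(2\varsigma_n^2\log\log\varsigma_n^2)^{1/2}=1$ almost surely, provided that $\varsigma_n^{-2}\sum_{i\le n}D_i^2\to1$ almost surely and, for every $\delta>0$,
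\[
\sum_n\varsigma_n^{-4}E[D_n^4;|D_n|<\delta\varsigma_n]+\sum_n\varsigma_n^{-1}E[|D_n|;|D_n|\ge\delta\varsigma_n]<\infty .
\]
For $M_n(h)$, Lemma \ref{le:qv} gives $\varsigma_n^2\sim\sigma^2n$ and the first condition. For the second, let $\Psi(z)=z^4$ for $|z|\le1$ and $\Psi(z)=4|z|-3$ otherwise. This function is convex, and $\sum_n\Psi(z/\sqrt n)\le Cz^2$. By Jensen's inequality,
\[
\sum_nE[\Psi(D_n(h)/\sqrt n)]\le\sum_n\pi\{\Psi(2h/\sqrt n)\}<\infty,
\]
which bounds both series up to a constant depending on $\delta$ and $\sigma$. With \eqref{eq:approx}, we get $\limsup\pm\{t_n-e_n(X_1)\}/\sqrt{2n\log\log n}=\sigma$.

Finally, put $n=N(t)$. Since $t_n\le t<t_{n+1}$ and the increments of $e_n(X_1)$ tend to $\mu$,
\[
\{\mu+o(1)\}\{N(t)-c(t,X_1)\}=-\{t_n-e_n(X_1)\}+O(X_{n+1}+1).
\]
By the Borel--Cantelli lemma, $X_{n+1}=o(n^{1/p})$ almost surely. Since $N(t)\sim t/\mu$ and $N(t)$ takes every nonnegative integer value, both assertions follow.
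\end{proof}

\subsection{Proofs of propositions}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:center}}]
(i) For $j\ge1$, let
\[
\alpha_{n,j}=\sum_{i=2}^nP(d_i=j)=E[\min(\Lambda_j,n-1)-\min(\Lambda_{j-1},n-1)]=E\big[A\{(n-1-\Lambda_{j-1})^+\}\big].
\]
This is nonincreasing in $j$ and vanishes for $j\ge n$. The function $A$ is nondecreasing and concave with $A(0)=0$, so $y/z\le A(y)/A(z)\le1$ for $0\le y\le z$. Hence $\alpha_{n,j}/A(n)\to1$ for each fixed $j$. By \eqref{eq:Q} and summation by parts,
\[
e_n(x)-n\mu=g(x)+\alpha_{n,1}Kh(x)-\sum_{j\ge1}(\alpha_{n,j}-\alpha_{n,j+1})K^{j+1}h(x).
\]
The coefficients in the last sum are nonnegative, each is $o(A(n))$, and their total is at most $A(n)$. By \eqref{eq:fnorm}, $K^jh(x)\to0$ for a.e.\ $x$. Thus $e_n(x)=n\mu+g(x)+A(n)\{Kh(x)+o(1)\}$. For $n=c(t,x)$ we have $e_n(x)=t+O(1)$ and $A(n)\sim A(t/\mu)$, which proves (i).

(ii) We have $Kh\ne0$, since otherwise $g=h$ and $Kg=0$, making $E[U\,|\,V]$ constant. Since $A(n)=\sum_{k=0}^{n-1}\sum_{l>k}w_l$, the tail condition is equivalent to $A(n)=o(\sqrt n)$. Its sufficiency, and the last assertion, follow from (i) and Theorem \ref{th:clt}.

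If the tail condition fails, then $A(t/\mu)/\sqrt t\to\vartheta\in(0,\infty]$ along a sequence $t\to\infty$. For $\vartheta=\infty$, the variables $\{N(t)-t/\mu\}/\sqrt t$ are not tight. For $\vartheta<\infty$, the conditional form of Theorem \ref{th:clt} shows that they converge along this sequence to a law with variance $\sigma^2/\mu^3+\vartheta^2\|Kh\|_2^2/\mu^2>\sigma^2/\mu^3$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:geom}}]
By (G), there are constants $C_1,C_2>0$ such that $K^j\chi(x)\ge\pi(\chi)/2$ for $j=\lceil C_1+C_2\log\tau(x)\rceil$. So $1/a_s$ is at most a constant multiple of $\tau^{C_2\log(1/s)}$. Choosing $s$ with $rC_2\log(1/s)\le1$ gives \eqref{eq:res}.

For bounded $\psi$, (G) gives $\|K^j\psi-\pi(\psi)\|_1\le C\|\psi\|_\infty\varrho^j$, and hence $\|K^j\psi-\pi(\psi)\|_p\le C\|\psi\|_\infty\varrho^{j/p}$. Truncating $g$ at level $T$ yields $\|K^jg\|_p\le C(T\varrho^{j/p}+T^{-\delta/p})$. The choice $T=\varrho^{-j/(2p)}$ makes this summable in $j$. For $p=2$, the function $\sum_jK^jg$ solves the Poisson equation in $L^2(\pi)$.
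\end{proof}

\end{document}
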